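\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{theorem}{Theorem:}[section]
\newtheorem{proposition}[theorem]{Proposition:}
\newtheorem{lemma}[theorem]{Lemma:}
\newtheorem{corollary}[theorem]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tm}{\times}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\hPhi}{\widehat{\Phi}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Chain control sets with a one-dimensional center bundle and time changes of basic sets}
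\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Q$ be a chain control set of a $C^1$ control-affine system with compact convex control range on a compact manifold. Assume that $Q$ is partially hyperbolic with a one-dimensional center bundle and that, for one constant control, the set $\Lambda$ of states that remain in $Q$ for all time is nonempty and contains no equilibrium. We show that $\Lambda$ is a basic set, that $Q$ is isolated, and that the control flow over $Q$ is a factor of a control-dependent time change of the flow on $\Lambda$. The factor map is a conjugacy if and only if $\Lambda$ is a periodic orbit or the new time grows at least linearly, uniformly in control and state. It is always a conjugacy if $\Lambda$ is an attractor or a repeller. An example shows that a horseshoe can be collapsed onto a figure eight. The control range need not be small, and no accessibility condition is used.
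\end{abstract}

{\small {\bf Keywords:} Control-affine system; chain control set; center bundle; basic set; time change}

{\small {\emph{AMS Subject Classification (2020)}}: 93C10; 93B05; 37D20; 37D30; 37B55}

\section{Introduction}

The nonstationary hyperbolic sets of a flow, such as periodic orbits, suspended horseshoes and Anosov flows, have a one-dimensional center bundle spanned by the vector field. A \emph{basic set}, i.e., a transitive and locally maximal hyperbolic set, survives small perturbations up to a reparametrization of time. When the equation depends on time, the center direction is harder to handle. It is no longer given by the vector field, it can carry nonzero Lyapunov exponents, and its integral curves may branch.

We study this situation for control-affine systems
\begin{equation*}
  \Sigma:\ \dot{x}(t) = f_0(x(t)) + \sum_{i=1}^m u_i(t)f_i(x(t)),\quad u\in\UC = L^{\infty}(\R,U),
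\end{equation*}
where $U\subset\R^m$ is compact and convex and the $f_i$ are $C^1$ vector fields on a compact manifold $M$. With the weak$^*$-topology on $\UC$, the shift $\theta_tu = u(t+\cdot)$ and the solutions $\varphi(t,x,u)$ define the continuous \emph{control flow} $\Phi_t(u,x) = (\theta_tu,\varphi(t,x,u))$ on the compact metrizable space $\UC\tm M$. Its chain recurrent components are the lifts
\begin{equation*}
  \QC = \{(u,x)\in\UC\tm M\ :\ \varphi(\R,x,u)\subset Q\}
\end{equation*}
of the chain control sets $Q$, see \cite{CKl}. We write $Q(u) = \{x : (u,x)\in\QC\}$ for the fibers.

Kawan \cite{Ka2} determined the structure of isolated chain control sets that are uniformly hyperbolic \emph{without} center bundle. Their fibers are finite and mutually homeomorphic, and under a rank condition and a local controllability condition $\QC$ is a graph over $\UC$. The formula for the invariance entropy in \cite{DKa} rests on this graph property. However, for a constant control such a set contains no complete trajectories other than equilibria. The survey \cite[Sec.~IX]{Ka3} asks for an extension of the theory to sets \emph{with} center bundle, and it names the failure of the graph theorem as a main obstacle. In the entropy estimate of \cite{KDa} for partially hyperbolic sets, isolation of $Q$ and lower semicontinuity of the fibers are hypotheses.

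The aim of this paper is to prove the structure theorem for sets with center bundle. We assume that $\QC$ has a partially hyperbolic splitting $E^-\oplus E^0\oplus E^+$ with $\dim E^0=1$, and that $\Lambda = Q(u_0)$ is nonempty and free of equilibria for one constant control $u_0$. Let $\psi$ be the flow corresponding to $u_0$. We show the following.
\begin{itemize}
\item $\Lambda$ is a single basic set and $Q$ is isolated. There are continuous maps $h$ and $\tau$ with $Q(u) = h(u,\Lambda)$ and
\begin{equation*}
  \varphi(t,h(u,x),u) = h\bigl(\theta_tu,\psi_{\tau(t,u,x)}(x)\bigr)
\end{equation*}
for all $t\in\R$, $u\in\UC$ and $x\in\Lambda$ (Theorem \ref{thm_main}). In this model the control only changes the speed along the orbits of $\Lambda$.
\item All maps $h(u,\cdot)$ are homeomorphisms if and only if $\Lambda$ is a periodic orbit or $\tau$ grows at least linearly in $t$, uniformly in $(u,x)$. This is automatic for attractors and repellers, in particular for Anosov flows (Theorem \ref{thm_conj}).
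\item A horseshoe can be brought to a standstill by a periodic control without loss of the splitting, even if no constant control has an equilibrium in $Q$. In our example the corresponding fiber is a figure eight (Proposition \ref{prop_ex}). So, in contrast to \cite{Ka2} and to the discrete-time result \cite[Thm.~3.6]{Ka4}, the fibers need not be homeomorphic.
\end{itemize}
Our hypotheses differ somewhat from the definition in \cite{Ka3}. We require that the growth on $E^0$ is intermediate between that on $E^-$ and $E^+$, as is usual in partial hyperbolicity, and that some constant control has a nonempty fiber. On the other hand, $E^0$ has to be the flow direction only for this one control.

For small control ranges around a given basic set, the existence of $h$ is in the spirit of the perturbation theory of Hirsch, Pugh and Shub \cite{HPS}. Our results are global. As in \cite{Ka2}, we use the convexity of $U$ to deform any control to a constant one in finitely many uniformly small steps. The objects that survive this deformation are complete center curves, not trajectories. Uniform persistence of possibly branching center curves was used by Barthelm\'e, Fenley and Potrie \cite{BFP} and by Martinchich \cite{Mar} for diffeomorphisms that are partially hyperbolic on a whole manifold, and we borrow this idea. Here the splitting exists only on a set whose shape is unknown, so one must first show that any center curves stay in it. We obtain them, together with the transitivity of $\Lambda$, by continuing heteroclinic connections built from controlled chains. The example is based on Shilnikov's bifurcation of a saddle-node with several homoclinic orbits \cite{Shi}.

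Section \ref{sec_pers} contains the persistence lemma for center curves. In Section \ref{sec_main} we prove the two theorems and give the example. Section \ref{sec_app} contains applications to controllability and invariance entropy.

\section{A persistence lemma for center curves}\label{sec_pers}

In this section the state space is $\R^d$ and the $f_i$ are $C^1$ with compact support. Section \ref{sec_main} reduces the general case to this one. For $z=(u,x)$ let $D_t(z)$ be the derivative of $\varphi(t,\cdot,u)$ at $x$. It is continuous in $(t,z)$ by \cite[Thm.~1.1]{Ka1}. We also recall from \cite{Ka2} that $\theta_tu$ and $\theta_tv$ are close in $\UC$, uniformly in $t\in\R$, if $\|u-v\|_{\infty}$ is small.

Let $\KC$ be a compact isolated invariant set of $\Phi$ with the following properties.
\begin{enumerate}
\item[(H1)] Over $\KC$ the tangent spaces have a continuous splitting $E^-_z\oplus E^0_z\oplus E^+_z$, invariant under $D_t$, with $\dim E^0_z=1$.
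\item[(H2)] There are $c\geq1$ and $\mu>0$ such that for all $z\in\KC$, $t\geq0$ and unit vectors $w^*\in E^*_z$,
\begin{align*}
  |D_t(z)w^-| &\leq c\,\rme^{-\mu t}\min\{1,|D_t(z)w^0|\},\\
  |D_t(z)w^+| &\geq c^{-1}\rme^{\mu t}\max\{1,|D_t(z)w^0|\}.
\end{align*}
\end{enumerate}
Let $C_0\geq1$ bound the norms of the projections $P^*_z$ of the splitting. Put $\lambda := 1/(10C_0)$ and fix $T>0$ with $c\rme^{-\mu T}\leq\lambda$. The letter $C$ denotes constants that depend only on $\Sigma$, $\KC$ and $T$.

\emph{Cones.} Extend the splitting continuously to a compact neighborhood $\NC$ of $\KC$ in which $\KC$ is the maximal $\Phi_T$-invariant set. With $w^* = P^*_zw$ put
\begin{equation*}
  \|w\|_z := \max\{|w^-|,\tfrac12|w^0|,|w^+|\},\qquad V^{\pm}_z := \{w : 2|w^{\pm}|\geq\|w\|_z\}.
\end{equation*}
The complement of $V^+_z\cup V^-_z$ is $V^0_z = \{w : |w^+|,|w^-|<\frac14|w^0|\}$. By (H2), after shrinking $\NC$, there is $\rho>0$ with the following property. If $z,z'\in\NC$, $z'$ is $\rho$-close to $\Phi_T(z)$ and $\|A-D_T(z)\|\leq\rho$, then
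\begin{equation}\label{eq_cone}
\begin{aligned}
  w\in V^+_z &\quad\Rightarrow\quad Aw\in V^+_{z'},\quad \|Aw\|_{z'}\geq2\|w\|_z,\\
  w\in V^-_{z'} &\quad\Rightarrow\quad A^{-1}w\in V^-_z,\quad \|A^{-1}w\|_z\geq2\|w\|_{z'}.
\end{aligned}
\end{equation}
Moreover, (H2) implies for $z\in\KC$ that
\begin{equation}\label{eq_center}
  |(D_{nT}(z)w)^{\pm}|\leq|(D_{nT}(z)w)^0| \mbox{ for all } n\in\Z \quad\Rightarrow\quad w\in E^0_z.
\end{equation}

\emph{Center curves.} A \emph{center curve} is a pair $\xi=(u,\gamma)$, where $\gamma:\R\rightarrow\R^d$ is a $C^1$ curve of unit speed with $(u,\gamma(s))\in\KC$ and $\gamma'(s)\in E^0_{(u,\gamma(s))}$ for all $s$. Let $\CC$ be the set of center curves and $\CC(u)$ its fiber over $u$. Since $E^0$ is uniformly continuous, the functions $\gamma'$ have a common modulus of continuity. Hence $\CC$ is compact in the topology of locally uniform convergence.

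There are two continuous flows on $\CC$. The first is $\sigma_s(u,\gamma) = (u,\gamma(s+\cdot))$. For the second, consider the \emph{sheet} $\Gamma(t,s) := \varphi(t,\gamma(s),u)$ of $\xi$ and put $\hPhi_t\xi := (\theta_tu,\gamma_t)$, where $\gamma_t$ is the arclength parametrization of $\Gamma(t,\cdot)$ with $\gamma_t(0)=\Gamma(t,0)$. We write $\ell_t(s,s')$ for the length of $\Gamma(t,\cdot)$ between $s$ and $s'$. The \emph{reversal} of $\xi$ is $(u,\gamma(-\,\cdot))$.

Fix $r>0$ such that $|\gamma'(s)-\gamma'(s')|\leq\lambda$ for all center curves and all $|s-s'|\leq4r$, and put $e(s) := (\gamma(s+r)-\gamma(s-r))/(2r)$. We use three elementary facts.
\begin{enumerate}
\item[(F1)] If $|s-s'|\leq r$, the chord $\Delta = \gamma(s')-\gamma(s)$ satisfies $|\Delta|\geq\frac12|s-s'|$, and $|\Delta^{\pm}|\leq\frac14\|\Delta\|_z$ at $z=(u,\gamma(s))$.
\item[(F2)] If $|y-\gamma(s)|\leq r$, the function $s'\mapsto\langle y-\gamma(s'),e(s')\rangle$ has derivative at most $-\frac34$ on $[s-2r,s+2r]$. It has a unique zero $s'$ there, the \emph{foot point} of $y$ near $s$. This zero depends continuously on the data, and $|s'-s|\leq2|y-\gamma(s)|$. The hyperplane $e(s')^{\perp}$ is disjoint from $V^0_{(u,\gamma(s))}$.
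\item[(F3)] Let $\kappa,\kappa'$ be continuous real functions on an interval with $|\Gamma(t,\kappa(t))-\Gamma(t,\kappa'(t))|\leq\eta<r/2$. If $\ell_t(\kappa(t),\kappa'(t))\leq r$ at one time, then it is at most $2\eta$ at all times. Indeed, by (F1) it takes no value in $(2\eta,r]$.
\end{enumerate}

We say that $(v,y)\in\UC\tm\R^d$ \emph{$\ep$-follows $\xi$ from $s$} if $\|u-v\|_{\infty}\leq\ep$ and there is a continuous $\kappa:\R\rightarrow\R$ with $\kappa(0)=s$ and
\begin{equation}\label{eq_follow}
  |\varphi(t,y,v)-\Gamma(t,\kappa(t))|\leq\ep \mbox{\quad for all } t\in\R.
\end{equation}
For small $\ep$, Gronwall's lemma and (F3) then give
\begin{equation}\label{eq_drift}
  \ell_t(\kappa(t),\kappa(t'))\leq C\ep \mbox{\quad for } |t-t'|\leq T.
\end{equation}
Conversely, if \eqref{eq_follow} and \eqref{eq_drift} hold for times in $T\Z$, linear interpolation of $\kappa$ shows that $(v,y)$ is a $C\ep$-follower. Consequently, a limit of $\ep$-followers is a $C\ep$-follower of the limit curve. Also, the starting parameter $s$ can be replaced by the foot point of $y$ at the cost of a factor $C$.

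\begin{lemma}\label{lem_uniq}
There is $\ep_0>0$ with the following property. Let $\ep\leq\ep_0$, and let $(v,y)\neq(v,y')$ $\ep$-follow $\xi=(u,\gamma)$ from $s$ and $s'$, where $|s-s'|\leq\ep$. Then $y-y'\in V^0_{(u,\gamma(s))}$. In particular:
\begin{enumerate}
\item[(i)] For given $v$, the hyperplane $\gamma(s)+e(s)^{\perp}$ contains at most one $y$ such that $(v,y)$ $\ep_0$-follows $\xi$ from $s$.
\item[(ii)] If $(u,y)$ $\ep$-follows $\xi$ from $s$ and $2\ep\leq\ep_0$, then $y=\gamma(s')$, where $s'$ is the foot point of $y$ near $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $y-y'\in V^+$; the case of $V^-$ is treated in backward time. Let $\kappa,\kappa'$ be as in \eqref{eq_follow} and put
\begin{gather*}
  w_n := \varphi(nT,y,v)-\varphi(nT,y',v),\\
  z_n := (\theta_{nT}u,\Gamma(nT,\kappa(nT))),\qquad l_n := \ell_{nT}(\kappa(nT),\kappa'(nT)).
\end{gather*}
We show by induction that $w_n\in V^+_{z_n}$ and $l_n\leq100C_0\ep$ for $n\geq0$. If this holds for $n$, then $|w_n|\leq C\ep$. For small $\ep_0$ we thus have $w_{n+1}=Aw_n$ with $\|A-D_T(z_n)\|\leq\rho$. By \eqref{eq_drift}, $z_{n+1}$ is $\rho$-close to $\Phi_T(z_n)$ and $l_{n+1}\leq r$. So \eqref{eq_cone} yields $w_{n+1}\in V^+_{z_{n+1}}$ and $\|w_{n+1}\|\geq2\|w_n\|$. The chord $\Delta$ of the arc of length $l_{n+1}$ differs from $w_{n+1}$ by at most $2\ep$. By (F1),
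\begin{equation*}
  \tfrac12\|\Delta\|-C_0\ep\leq\tfrac12\|w_{n+1}\|\leq|w_{n+1}^+|\leq\tfrac14\|\Delta\|+2C_0\ep.
\end{equation*}
Hence $l_{n+1}\leq2|\Delta|\leq8\|\Delta\|\leq96C_0\ep$, which completes the induction. Thus the vectors $w_n\neq0$ are bounded while their norms double at each step, a contradiction. Statements (i) and (ii) follow from (F2), with $y'=\gamma(s')$ in (ii).
\end{proof}

\begin{lemma}\label{lem_ex}
If $\ep$ is small enough, $\xi=(u,\gamma)\in\CC$ and $\|u-v\|_{\infty}\leq\ep^2$, then there is $y\in\gamma(0)+e(0)^{\perp}$ such that $(v,y)$ $C\ep$-follows $\xi$ from $0$.
\end{lemma}

\begin{proof}
In this proof, write $\gamma_n$ for the curve of $\hPhi_{nT}\xi$ and $e_n$ for its chord field. Let $F_n := \varphi(T,\cdot,\theta_{nT}v)$, and let $g_n$ be the increasing homeomorphism of $\R$, induced by the sheet, with $\varphi(T,\gamma_n(s),\theta_{nT}u) = \gamma_{n+1}(g_n(s))$.

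Fix $N\geq1$. Given $s\in\R$ and vectors $w_{-N},\ldots,w_N$ of length at most $\ep$, put $s_{-N}:=s$ and $\tilde w_{-N}:=0$, and define recursively
\begin{equation*}
  F_n(\gamma_n(s_n)+w_n) = \gamma_{n+1}(s_{n+1})+\tilde w_{n+1},
\end{equation*}
where $s_{n+1}$ is the foot point near $g_n(s_n)$. Then $|s_{n+1}-g_n(s_n)|\leq C\ep$. Let $P^{\pm}_n$ be the projections at $z_n := (\theta_{nT}u,\gamma_n(s_n))$. Let $\Pi_n$ be the projection onto $e_n(s_n)^{\perp}$ along $E^0_{z_n}$, which has norm at most $3$. The chord from $\gamma_{n+1}(g_n(s_n))$ to $\gamma_{n+1}(s_{n+1})$ lies in $E^0_{z_{n+1}}$ up to $o(\ep)$. Therefore, uniformly in all data,
\begin{equation}\label{eq_taylor}
  P^{\pm}_{n+1}\tilde w_{n+1} = D_T(z_n)P^{\pm}_nw_n+o(\ep).
\end{equation}
The map $L_n := P^+_{n+1}D_T(z_n):E^+_{z_n}\rightarrow E^+_{z_{n+1}}$ is invertible with $\|L_n^{-1}\|\leq\lambda+o(1)$. Put $b_N:=0$,
\begin{equation*}
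  b_n := P^+_nw_n-L_n^{-1}P^+_{n+1}(\tilde w_{n+1}-w_{n+1})\quad(n<N),
\end{equation*}
and $w_n' := \Pi_n(P^-_n\tilde w_n+b_n)$. By \eqref{eq_taylor}, both $P^-_n\tilde w_n$ and $b_n$ have length at most $\lambda C_0\ep+o(\ep)$. Hence $|w_n'|\leq\ep$.

As $s\rightarrow\pm\infty$, we have $s_0\rightarrow\pm\infty$ uniformly in $(w_n)$. Choose $R$ such that $\pm s_0>0$ for $s=\pm R$, and let $s'$ be the point of $[-R,R]$ nearest to $s-s_0$. By Brouwer's theorem, $(s,(w_n))\mapsto(s',(w_n'))$ has a fixed point. There $s_0=0$ and $w_n\perp e_n(s_n)$, and $P^{\pm}_n(w_n-\tilde w_n)=0$ for $n>-N$. Since also $\tilde w_n\perp e_n(s_n)$, we get $w_n=\tilde w_n$ for $n>-N$. So the points $\gamma_n(s_n)+w_n$ form an orbit segment of $(F_n)$. A subsequential limit as $N\rightarrow\infty$ gives the required trajectory.
\end{proof}

We can now prove the persistence lemma. What matters is that $\delta$ does not depend on the curve.

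\begin{lemma}\label{lem_pers}
There is $\delta>0$ and a continuous map $(\xi,v)\mapsto\Theta_v\xi\in\CC(v)$, defined for $\xi\in\CC(u)$ and $\|u-v\|_{\infty}\leq\delta$, with the following properties.
\begin{enumerate}
\item[(i)] $\Theta_v:\CC(u)\rightarrow\CC(v)$ is bijective and commutes with reversal.
\item[(ii)] $\Theta_v\sigma_s\xi = \sigma_{\alpha(s)}\Theta_v\xi$, where $\alpha$ is an increasing homeomorphism of $\R$ with $\alpha(0)=0$.
\item[(iii)] $\hPhi_t\Theta_v\xi = \Theta_{\theta_tv}\sigma_{\beta(t)}\hPhi_t\xi$, where $\beta(0)=0$.
\end{enumerate}
The functions $\alpha$ and $\beta$ are jointly continuous in their argument and $(\xi,v)$. For $v=u$ we have $\Theta_v\xi=\xi$, $\alpha=\mathrm{id}$ and $\beta=0$.
\end{lemma}

\begin{proof}
Fix $\ep_1$ so small that the multiples $C\ep_1$ occurring below are less than $\ep_0$ and $r/2$, and that every $\ep_1$-follower has its orbit in $\NC$ and so belongs to $\KC$. By Lemmas \ref{lem_uniq} and \ref{lem_ex}, for small $\delta$ there is a unique $y(\xi,v)\in\gamma(0)+e(0)^{\perp}$ such that $(v,y(\xi,v))$ $\ep_1$-follows $\xi$ from $0$. Uniqueness holds even among $\ep_0$-followers. Hence $y(\xi,v)$ is continuous, and
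\begin{equation}\label{eq_all}
  (v,y)\ C\ep_1\mbox{-follows } \xi \mbox{ from } s \quad\Rightarrow\quad y = y(\sigma_{s'}\xi,v),
\end{equation}
where $s'$ is the foot point of $y$ near $s$.

\emph{Step 1.} We show that $Y(s) := y(\sigma_s\xi,v)$ is a reparametrized center curve. The foot point of $Y(s)$ is $s$, so $Y$ is injective on intervals of length $r$. Let $s_k\neq s_k'$ both tend to $s$, and let $w$ be a limit of the normalized secants $Y(s_k)-Y(s_k')$. Fix $n\in\Z$. For large $k$, the two trajectories are $\ep_1$-close between the times $0$ and $nT$. By (F3), at time $nT$ they follow $\hPhi_{nT}\xi$ from parameters at distance at most $6\ep_1$. By Lemma \ref{lem_uniq}, their difference lies in the cone $V^0$ of a point close to $\Phi_{nT}(v,Y(s))$. Letting $k\rightarrow\infty$ and using \eqref{eq_center}, we obtain $w\in E^0_{(v,Y(s))}$.

Thus $Y$ is locally a $C^1$ graph over a line, tangent to $E^0$. It has infinite length in both directions, because $|Y-\gamma|\leq\ep_1$. So $Y=\tilde\gamma\circ\alpha$ with a center curve $(v,\tilde\gamma)$ and an increasing homeomorphism $\alpha$ fixing $0$. Put $\Theta_v\xi := (v,\tilde\gamma)$. Then (ii) holds, and the construction commutes with reversal. Along a convergent sequence of data, the functions $\alpha$ are locally equicontinuous by (F1), and the curves $\tilde\gamma$ lie in the compact set $\CC$. Every limit is the arclength factorization of the limit of $Y$. Hence $\alpha$ and $\Theta_v\xi$ are continuous.

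\emph{Step 2.} Let $Y_t$ be the curve of Step 1 for the data $(\hPhi_t\xi,\theta_tv)$. The point $\Phi_t(v,Y(s))$ follows $\hPhi_t\xi$, so \eqref{eq_all} gives
\begin{equation}\label{eq_beta}
  \varphi(t,Y(s),v) = Y_t(\beta_t(s)),
\end{equation}
where $\beta_t(s)$ is a foot point on $\gamma_t$. By (F2) and (F3), it does not depend on the choice of $\kappa$ and is continuous in all variables, and $\beta_0=\mathrm{id}$. For fixed $t$, the function $\beta_t$ is locally injective by \eqref{eq_beta}. By \eqref{eq_drift}, it stays at bounded distance from the arclength parameter of $\Gamma(t,s)$. Hence it is an increasing homeomorphism of $\R$, and (iii) holds with $\beta(t):=\beta_t(0)$.

\emph{Step 3.} Each point $\gamma_t(s')$ is $\ep_1$-close to $Y_t(s')$, which by \eqref{eq_beta} lies on the sheet of $\Theta_v\xi$ at a parameter continuous in $(t,s')$. Therefore $(u,\gamma(s))$ $\ep_1$-follows $\Theta_v\xi$ from $\alpha(s)$. By \eqref{eq_all}, the curve of Step 1 for the data $(\Theta_v\xi,u)$ is a reparametrization of $\gamma$. That is,
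\begin{equation*}
  \Theta_u\Theta_v\xi = \sigma_{s'}\xi \mbox{\quad with } |s'|\leq C\ep_1.
\end{equation*}
If $\Theta_v\xi=\Theta_v\xi'$ for some $\xi'\in\CC(u)$, it follows that $\xi'=\sigma_s\xi$ with $|s|\leq C\ep_1$. Then $Y(s)=Y(0)$, so $s=0$. Exchanging $u$ and $v$ shows that the image of $\Theta_v$ meets every $\sigma$-orbit in $\CC(v)$. By (ii), $\Theta_v$ is onto.
\end{proof}

\section{The main result}\label{sec_main}

\subsection{Preliminaries and assumptions}

Let $\Sigma$ be a system on a compact manifold $M$ as in the introduction, and let $Q$ be a chain control set. \emph{For the rest of the paper we assume that its lift $\QC$ satisfies (H1) and (H2), and that}
\begin{enumerate}
\item[(H3)] there is a constant control $u_0$ such that $\Lambda := Q(u_0)$ is nonempty and contains no zero of $f := f_0+\sum_iu_{0,i}f_i$.
\end{enumerate}
We do not assume that $\QC$ is isolated. Let $\psi$ be the flow of $f$. For $x\in\Lambda$, the vector $D_t(u_0,x)f(x) = f(\psi_tx)$ is bounded for $t\in\R$. So $f(x)$ spans $E^0_{(u_0,x)}$, and $\Lambda$ is a hyperbolic set of $\psi$.

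\emph{Reduction to $\R^d$.} Embed $M$ in $\R^d$ and extend the $f_i$ to compactly supported $C^1$ vector fields. Add to $f_0$ a field that near $M$ equals $-k(y-\mathrm{pr}(y))$, where $\mathrm{pr}$ is the nearest point projection and $k$ is large. Then $M$ attracts a compact tubular neighborhood uniformly for all controls, so $\QC$ is still a chain recurrent component. The normal contraction is stronger than any contraction in $TM$. Hence $TM$ has a continuous invariant complement over $\QC$, which we add to $E^-$. This preserves (H1)--(H3), and we work with the extended system.

\emph{Chain recurrence.} We use the following standard facts, see \cite{CKl,Con,Hur}.
\begin{enumerate}
\item[(C1)] For every $T>0$, $\QC$ is a chain recurrent component of $\Phi_T$. It contains every point whose $\alpha$- and $\omega$-limit sets lie in $\QC$.
\item[(C2)] For every neighborhood of $\QC$ there is $\delta>0$ such that all $\delta$-chains of $\Phi_T$ that start and end $\delta$-close to $\QC$ lie in this neighborhood.
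\item[(C3)] Every neighborhood of $\QC$ contains a compact isolated invariant set that contains $\QC$.
\end{enumerate}

\emph{Hyperbolic sets.} We write $W^{ss},W^{uu}$ for the strong and $W^s,W^u$ for the weak stable and unstable manifolds of $\psi$. A subscript denotes a closed ball in the leaf metric. By (C1), $W^u(x)\cap W^s(x')\subset\Lambda$ for all $x,x'\in\Lambda$. So $\Lambda$ has local product structure and is locally maximal. We use the following classical facts and their time reversals, see \cite{FHa}.
\begin{enumerate}
\item[(B1)] Pseudo-orbits in $\Lambda$ are shadowed in $\Lambda$. Given $\ep>0$, a point whose backward orbit stays close enough to $\Lambda$ lies in $W^{uu}_{\ep}(x)$ for some $x\in\Lambda$.
\item[(B2)] For small $\ep>0$ there is $\eta>0$ with the following property. If the backward orbits of $x,w\in\Lambda$, reparametrized by increasing homeomorphisms of $(-\infty,0]$, stay $\eta$-close, then $\psi_{-\vartheta}w\in W^{uu}_{\ep}(x)$ for a unique $\vartheta\in[-\ep,\ep]$, which depends continuously on $(x,w)$.
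\item[(B3)] If $\Lambda$ is a basic set and not a periodic orbit, then no $x\in\Lambda$ is isolated in $\Lambda\cap W^{uu}(x)$ for the leaf topology.
\end{enumerate}

Using (C3), we fix a compact isolated invariant set $\KC\supset\QC$ in a small neighborhood of $\QC$. By the usual cone criterion, (H1) and (H2) extend to $\KC$. By local maximality, the fiber of $\KC$ over $u_0$ is $\Lambda$. We apply Section \ref{sec_pers} to $\KC$ and keep its notation.

\subsection{Statement of results and proofs}

\begin{proposition}\label{prop_curves}
$\Lambda$ is a basic set. Moreover, $Q$ has a neighborhood $N$ such that for every $(v,y)$ with $\varphi(\R,y,v)\subset N$ there is $(v,\gamma)\in\CC$ with $\gamma(0)=y$.
\end{proposition}

\begin{proof}
Let $x,x'\in\Lambda$. A \emph{$\delta$-connection} from $x$ to $x'$ consists of a control $v$ that equals $u_0$ outside a compact interval and points $y_n$, $n\in\Z$, with
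\begin{equation*}
  y_{n+1} = \varphi(T,y_n,\theta_{nT}v)+\zeta_n,\qquad|\zeta_n|\leq\delta.
\end{equation*}
We require that $\zeta_n=0$ for large $|n|$, that $y_n\in W^u(x)$ for $n\ll0$, and that $y_n\in W^s(x')$ for $n\gg0$. Shrink $\NC$ and choose a neighborhood $\UC_0$ of $u_0$ so that the states $y$ with $(u,y)\in\NC$ for some $u\in\UC_0$ are close enough to $\Lambda$ for (B1). By (C2), we can fix $\delta\leq\rho$ such that \emph{every} $\delta$-connection satisfies
\begin{equation}\label{eq_inN}
  (\theta_{nT}v,y_n)\in\NC \mbox{\quad for all } n\in\Z.
\end{equation}

\emph{Step 1.} Fix a $\delta$-connection from $x$ to $x'$. For $p\in[0,1]$ put $v_p := u_0+p(v-u_0)\in\UC$. Choose $n_0$ such that $v=u_0$ outside $[-n_0T,n_0T]$, and such that $\zeta_n=0$ and $\theta_{nT}v_p\in\UC_0$ for all $p$ and $|n|\geq n_0$. Let $G_p$ be the composition of the maps $\varphi(T,\cdot,\theta_{nT}v_p)+p\zeta_n$ for $-n_0\leq n<n_0$. It is $C^1$ in $(p,y)$ with bounded derivatives. Consider
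\begin{equation*}
  Z := \{(p,a,b)\in[0,1]\tm W^u(x)\tm W^s(x')\ :\ G_p(a)=b\},
\end{equation*}
where the leaves carry their intrinsic metrics. Every point of $Z$ defines a $\delta$-connection, which satisfies \eqref{eq_inN}. This has two consequences.

First, along the connection the tangent spaces of $W^u(x)$ approach $E^0\oplus E^+$ as $n\rightarrow-\infty$. By \eqref{eq_cone}, their images at every time meet $V^-$ only in $0$. In the same way, the preimages of the tangent spaces of $W^s(x')$ meet $V^+$ only in $0$. The dimensions of these spaces add up to $d+1$. Consider all pairs of subspaces of these dimensions, at points of $\NC$, with $2|w^-|\leq\|w\|$ on the first and $2|w^+|\leq\|w\|$ on the second. They form a compact family. Each pair is transversal, since $P^0$ is injective on its intersection. So $\rmd G_p(T_aW^u(x))$ and $T_bW^s(x')$ are transversal, uniformly on $Z$. Hence $Z$ is a $C^1$ surface with boundary, $p$ is a submersion on it, and $Z$ carries a bounded continuous vector field with $\dot p=-1$.

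Second, the backward $\psi$-orbit of $a$ and the forward $\psi$-orbit of $b$ stay close to $\Lambda$. By (B1), $a$ and $b$ lie well inside local unstable and stable manifolds of points of $\Lambda$. So the closed balls of a fixed radius around $a$ in $W^u(x)$ and around $b$ in $W^s(x')$ are compact. Therefore every curve of finite length in $Z$ has an endpoint in $Z$.

\emph{Step 2.} By (C1), for any $x,x'\in\Lambda$ there is a $\delta$-chain of $\Phi_T$ from $(u_0,x)$ to $(u_0,x')$. Concatenating its controls and adding the backward orbit of $x$ and the forward orbit of $x'$, we get a $\delta$-connection. By Peano's theorem and Step 1, an integral curve of the above vector field runs from $p=1$ to $p=0$. Since $G_0=\psi_{2n_0T}$, we conclude that
\begin{equation*}
  W^u(x)\cap W^s(x')\neq\emptyset \mbox{\quad for all } x,x'\in\Lambda.
\end{equation*}
These intersections lie in $\Lambda$. Applying this to a point of $\omega(x)$ and a point of $\alpha(x')$ shows that $\psi$ is chain transitive on $\Lambda$. By shadowing it is transitive, so $\Lambda$ is a basic set.

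\emph{Step 3.} Let $N$ be the $\delta/2$-neighborhood of $Q$ and let $\varphi(\R,y,v)\subset N$. For $k\geq1$, use $\delta/2$-chains in $\QC$ to extend the trajectory segment on $[-kT,kT]$ to a $\delta$-connection between points of $\Lambda$. It has $y_0=y$, no jumps for $|n|<k-1$, and a control that agrees with $v$ on $[-kT,kT]$.

The corresponding component of $Z\cap\{p=1\}$ is a circle or a line of infinite length in both directions. Its image at time $0$ gives a $C^1$ curve $\gamma_k:\R\rightarrow\R^d$ of unit speed with $\gamma_k(0)=y$. Each of its points lies on a $\delta$-connection with the same control and the same jumps, and along this connection the tangent vector stays in $V^0$.

A subsequence of $(\gamma_k)$ converges locally uniformly to a curve $\gamma$. By \eqref{eq_inN}, the $\Phi_T$-orbit of $(v,\gamma(s))$ lies in $\NC$, so $(v,\gamma(s))\in\KC$. By \eqref{eq_center}, every limit of $\gamma_k'(s_k)$ with $s_k\rightarrow s$ is a unit vector of $E^0_{(v,\gamma(s))}$. Since the $\gamma_k'$ are continuous, a further subsequence converges locally in $C^1$. Hence $(v,\gamma)\in\CC$.
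\end{proof}

Combining the proposition with the persistence lemma gives the structure theorem.

\begin{theorem}\label{thm_main}
Let $Q$ be a chain control set satisfying (H1)--(H3). Then $\Lambda=Q(u_0)$ is a basic set of $\psi$, and $Q$ has a neighborhood $N$ such that $\varphi(\R,x,u)\subset N$ implies $(u,x)\in\QC$. Moreover, there are continuous maps $h:\UC\tm\Lambda\rightarrow Q$ and $\tau:\R\tm\UC\tm\Lambda\rightarrow\R$ with the following properties.
\begin{enumerate}
\item[(i)] $\Psi_t(u,x) := (\theta_tu,\psi_{\tau(t,u,x)}x)$ is a flow on $\UC\tm\Lambda$, and $\tau$ is an additive cocycle over $\Psi$.
\item[(ii)] $h(u,\Lambda)=Q(u)$ and $\varphi(t,h(u,x),u) = h(\Psi_t(u,x))$ for all $t$, $u$ and $x$.
\item[(iii)] $h(u_0,x)=x$ and $\tau(t,u_0,x)=t$.
\item[(iv)] For all $(u,x)$, the curve $s\mapsto h(u,\psi_sx)$ is a reparametrization of a complete $C^1$ curve of unit speed tangent to $E^0$.
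\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1.} For $x\in\Lambda$ let $\gamma_x$ be the orbit of $x$, parametrized by arclength. The $C^1$ vector field $f$ spans $E^0$ over $u_0$, so $\CC(u_0)$ consists exactly of the curves $(u_0,\gamma_x)$ and their reversals. With $\delta$ from Lemma \ref{lem_pers}, choose a positive integer $J\geq\diam U/\delta$. Put $u^j := u_0+\frac jJ(u-u_0)$ and
\begin{equation*}
  H(u,x) := \Theta_{u^J}\cdots\Theta_{u^1}(u_0,\gamma_x)\in\CC(u).
\end{equation*}
The maps $u\mapsto u^j$ are continuous and commute with $\theta$. By Lemma \ref{lem_pers}(i) and compactness, $H$ is a homeomorphism from $\UC\tm\Lambda$ onto a compact set $\CC^+$, and $\CC$ is the disjoint union of $\CC^+$ and the set $\CC^-$ of reversed curves.

\emph{Step 2.} We claim that there are continuous functions $a$ and $\tau$ with
\begin{equation}\label{eq_H}
  \sigma_sH(u,x) = H(u,\psi_{a(s,u,x)}x),\qquad\hPhi_tH(u,x) = H(\theta_tu,\psi_{\tau(t,u,x)}x),
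\end{equation}
where $a(\cdot,u,x)$ is an increasing homeomorphism of $\R$ fixing $0$ and $\tau(0,u,x)=0$. For the map $(u,x)\mapsto(u_0,\gamma_x)$ this holds with $\tau=t$. By Lemma \ref{lem_pers}(ii) and (iii), it is preserved by each factor $\Theta_{u^j}$: replace $a$ by $a(\alpha^{-1}(s),u,x)$ and $\tau$ by $\tau+a(\beta(t),\theta_tu,\psi_{\tau}x)$. This proves the claim.

Thus $\Psi_t=H^{-1}\hPhi_tH$ is a flow. The two sides of the cocycle identity for $\tau$ differ by an element of the discrete group $\{s:\psi_sx=x\}$, so they are equal by continuity. Since $\hPhi_t$ preserves the orientation of curves, the same argument shows that
\begin{equation}\label{eq_mono}
  s\mapsto s+\tau(t,u,\psi_sx) \mbox{ is an increasing homeomorphism of } \R.
\end{equation}
Let $h(u,x)$ be the value of the curve $H(u,x)$ at $0$. Then (i), (iii), (iv) and the second formula in (ii) hold.

\emph{Step 3.} If $u=u_0$ outside a compact interval, both limit sets of $(u,h(u,x))$ lie in the fiber of $\KC$ over $u_0$, which is $\Lambda$. By (C1), $(u,h(u,x))\in\QC$. Such controls are dense in $\UC$, so $h(u,\Lambda)\subset Q(u)$ for all $u$. Conversely, let $N$ be as in Proposition \ref{prop_curves}. If $\varphi(\R,y,u)\subset N$, then $y$ is the value at $0$ of a curve in $\CC(u)$, which after a reversal belongs to $\CC^+$. So $y\in h(u,\Lambda)$. This proves both $h(u,\Lambda)=Q(u)$ and the statement about $N$.
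\end{proof}

The next theorem decides when the factor map $(u,x)\mapsto(u,h(u,x))$ from $\Psi$ to $\Phi|_{\QC}$ is a topological conjugacy. Consider the condition
\begin{equation}\label{eq_speed}
  \exists\,\nu,b>0:\quad\tau(t,u,x)\geq\nu t-b \mbox{\quad for all } t\geq0,\ u\in\UC,\ x\in\Lambda.
\end{equation}

\begin{theorem}\label{thm_conj}
Assume (H1)--(H3), and let $h$ and $\tau$ be the maps constructed above. Then $h(u,\cdot)$ is injective for every $u\in\UC$ if and only if $\Lambda$ is a periodic orbit or \eqref{eq_speed} holds. This is always the case if $\Lambda$ is an attractor or a repeller of the flow $\psi$ on $M$.
\end{theorem}

\begin{proof}
Let $\Omega(u,x)$ be the set of all $w\in\Lambda$ such that the curves $H(u,w)$ and $H(u,x)$ agree on $(-\infty,0]$. Define $\Omega'(u,x)$ in the same way with $[0,\infty)$.

\emph{Step 1.} We show that $h(u,\cdot)$ is injective if and only if all sets $\Omega(u,x)$ and $\Omega'(u,x)$ are singletons. Necessity is clear. Conversely, let $h(u,x)=h(u,y)$. If the tangent vectors of $H(u,x)$ and $H(u,y)$ at $0$ were opposite, their negative halves would fit together to a center curve. Its $\sigma$-orbit would approach $\CC^+$ at one end and $\CC^-$ at the other. This is impossible, since these are disjoint compact $\sigma$-invariant sets covering $\CC$. So the tangent vectors agree. The negative half of $H(u,x)$ and the positive half of $H(u,y)$ then form a center curve, which belongs to $\CC^+$ for the same reason. It equals $H(u,w)$ for some $w\in\Omega(u,x)\cap\Omega'(u,y)$. If these sets are singletons, then $x=w=y$.

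\emph{Step 2.} We project $\Omega(u,x)$ to $W^{uu}(x)$. The set $\RC := \{(u,x,w):w\in\Omega(u,x)\}$ is compact. It is invariant under the flow, again denoted by $\Psi$, that moves both $(u,x)$ and $(u,w)$. For $(u,x,w)\in\RC$ put $x_s := \psi_{a(s,u,x)}x$ and $w_s := \psi_{a(s,u,w)}w$.

Take $\ep$ in (B2) so small that every $h(u,\cdot)$ is injective on orbit segments of duration $\ep$. The curves $H(u,x_s)$ and $H(u,w_s)$ agree on $(-\infty,-s]$. By uniform continuity of $H^{-1}$, there is $L$ such that $x_s$ and $w_s$ are $\eta$-close for all $s\leq-L$. By (B2), $\psi_{-\vartheta_0}w_{-L}\in W^{uu}_{\ep}(x_{-L})$ with $|\vartheta_0|\leq\ep$. Define continuous functions on $\RC$ by
\begin{equation*}
  \vartheta := \vartheta_0+a(-L,u,x)-a(-L,u,w),\qquad\pi := \psi_{-\vartheta}w.
\end{equation*}
Then $\vartheta$ is bounded and, for some constant $R$,
\begin{equation}\label{eq_bounded}
  \pi(u,x,w)\in\Lambda\cap W^{uu}_R(x).
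\end{equation}
If $\pi(u,x,w)=x$, then $w_{-L}=\psi_{\vartheta_0}x_{-L}$. These two points have the same image under $h(u,\cdot)$, so they coincide, and hence $w=x$.

The numbers $\vartheta'$ with $\psi_{-\vartheta'}w\in W^{uu}(x)$ form a coset of the group $\{s:\psi_sW^{uu}(x)=W^{uu}(x)\}$. This group is discrete, since each of its positive elements is a period of an orbit in $\Lambda$. By continuity in $t$,
\begin{equation}\label{eq_equiv}
\begin{aligned}
  \vartheta(\Psi_t(u,x,w))-\vartheta(u,x,w) &= \tau(t,u,w)-\tau(t,u,x),\\
  \pi(\Psi_t(u,x,w)) &= \psi_{\tau(t,u,x)}\pi(u,x,w).
\end{aligned}
\end{equation}

\emph{Step 3.} If \eqref{eq_speed} holds, then \eqref{eq_bounded} and \eqref{eq_equiv} with $t\rightarrow\infty$ force $\pi(u,x,w)=x$. If $\Lambda$ is a periodic orbit, the same follows from $\Lambda\cap W^{uu}(x)=\{x\}$. In both cases $\Omega(u,x)=\{x\}$. The symmetric argument, with stable manifolds and $t\rightarrow-\infty$, gives $\Omega'(u,x)=\{x\}$. By Step 1, all $h(u,\cdot)$ are injective.

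\emph{Step 4.} From now on suppose that \eqref{eq_speed} fails. We find a point with
\begin{equation}\label{eq_stall}
  \sup_{t\in\R}\tau(t,u,x)<\infty.
\end{equation}
If every $(u,x)$ had a time $t>0$ with $\tau(t,u,x)>1$, compactness and the cocycle identity would give \eqref{eq_speed}. So there is $(u,x)$ with $\tau(t,u,x)\leq1$ for all $t\geq0$. Given $k$, replace $u$ by $u_0$ so far in the past that the new control $v_k$ satisfies $\tau(t,v_k,x)\leq2$ for $t\in[0,k]$. Since $\tau(1,v,\cdot)>\frac12$ for $v$ near $u_0$, we have $\tau(t,v_k,x)\rightarrow-\infty$ as $t\rightarrow-\infty$. Let $t_k$ be a maximum point of this function on $(-\infty,0]$. At $\Psi_{t_k}(v_k,x)$, the cocycle is at most $2$ for all $t\leq k$. Every limit point as $k\rightarrow\infty$ satisfies \eqref{eq_stall}.

\emph{Step 5.} Fix $(u,x)$ as in \eqref{eq_stall}, and regard $\vartheta$ and $\pi$ as functions on $\Omega := \Omega(u,x)$. We show that the compact set $\pi(\Omega)$ is open in $\Lambda\cap W^{uu}(x)$ for the leaf topology.

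Let $w\in\Omega$. By \eqref{eq_equiv}, $\tau(t,u,w)\leq B$ for some $B$ and all $t\in\R$. For $s\leq0$, the $\Psi$-orbit of $(u,\psi_sw)$ is $(\theta_tu,\psi_{\varrho(t)}w)$, where
\begin{equation*}
  \varrho(t) = s+\tau(t,u,\psi_sw)\leq\tau(t,u,w)\leq B
\end{equation*}
by \eqref{eq_mono}. Let $y\in\Lambda\cap W^{uu}(w)$ be close to $w$. Then $\psi_{s'}y$ and $\psi_{s'}w$ are close, uniformly in $s'\leq B$. So the trajectory of $h(u,\psi_sw)$ stays close to $h(\theta_tu,\psi_{\varrho(t)}y)$, uniformly in $t\in\R$ and $s\leq0$. By \eqref{eq_H} and \eqref{eq_mono}, the latter point lies on the sheet of $H(u,y)$ at a parameter that is continuous in $t$. Now Lemma \ref{lem_uniq}(ii) gives
\begin{equation*}
  h(u,\psi_sw) = h(u,\psi_{s+j(s)}y) \mbox{\quad for all } s\leq0,
\end{equation*}
where $j$ is continuous and tends to $0$ uniformly as $y\rightarrow w$. Hence $w' := \psi_{j(0)}y$ belongs to $\Omega(u,w)=\Omega$. Both $\vartheta(w')$ and $\vartheta(w)+j(0)$ are numbers $\vartheta'$ with $\psi_{-\vartheta'}w'\in W^{uu}(x)$, and their difference tends to $0$ as $y\rightarrow w$. So they are equal for $y$ near $w$, and $\pi(w')=\psi_{-\vartheta(w)}y$. These points fill a neighborhood of $\pi(w)$ in $\Lambda\cap W^{uu}(x)$.

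\emph{Step 6.} Suppose also that $\Lambda$ is not a periodic orbit. By (B3) and Step 5, $\Omega$ is not a singleton, so $h(u,\cdot)$ is not injective. This proves the equivalence. If $\Lambda$ were an attractor, then $\Lambda\cap W^{uu}(x)=W^{uu}(x)$ would be connected and noncompact, contradicting Step 5. By the cocycle identity, \eqref{eq_speed} is symmetric under time reversal. So Steps 4 and 5 also yield a point $x'$ and a nonempty compact open subset of $\Lambda\cap W^{ss}(x')$. For a repeller, $\Lambda\cap W^{ss}(x')$ is the whole strong stable manifold of $x'$ in $M$, and we get the same contradiction.
\end{proof}

\begin{remark}
Since $H$ parametrizes all center curves up to reversal, the injectivity in Theorem \ref{thm_conj} does not depend on the choices made. It means that through each point of $\QC$ there passes only one complete center curve. This holds over every constant control $u$ that has no equilibrium in $Q(u)$. Hence the flows of all such controls on their fibers are orbit equivalent to $\psi|_{\Lambda}$, up to the direction of time.
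\end{remark}

Finally, we show that the factor map need not be a conjugacy.

\begin{proposition}\label{prop_ex}
There is a $C^{\infty}$ system with $U=[-1,1]$ on a compact manifold and a chain control set $Q$ satisfying (H1) and (H2), such that (H3) holds for every constant control, $Q(0)$ is a suspended horseshoe, and $Q(\cos)$ is a wedge of two circles.
\end{proposition}

\begin{proof}
Let $g:S^2\rightarrow S^2$ be Smale's horseshoe map. Thus there is a square $B=[-1,1]^2$ with coordinates $w=(w^-,w^+)$ and two caps attached along $w^+=\pm1$. The map $g$ sends their union $\hat B$ into its interior, and it sends both caps into the interior of one cap. The set $B\cap g^{-1}(B)$ consists of two strips, each mapped affinely across $B$ with derivative $\pm\mathrm{diag}(\frac14,4)$. Let $X$ be a vector field on $S^2$ that equals $(-w^-,w^+)$ on $B$ and points strictly into $\hat B$ along its boundary.

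Let $M_0$ be the mapping torus of $g$, with coordinates $(\omega,w)\in[0,1]\tm S^2$. Choose smooth $b_1,b_2:[0,1]\rightarrow[0,1]$ with supports in $(0,1)$ such that $b_1=1$ only at $\frac12$ and $b_2=1$ on the support of $b_1$. Put $L := \max|b_1'|+2$. On $M_0\tm S^3$ consider
\begin{align*}
  \dot y_j &= -jLy_j+u\qquad(j=1,2,3),\\
  \dot\omega &= 1-q(y)b_1(\omega),\\
  \dot w &= Lq(y)b_2(\omega)X(w).
\end{align*}
The first equation holds on a large trapping ball $B'\subset\R^3\subset S^3$ and is extended arbitrarily.

With $\lambda_j=jL$, the bounded solution of the first equation is $y_j=u/\lambda_j$ for constant $u$, and $y_j=(\lambda_j\cos t+\sin t)/(\lambda_j^2+1)$ for $u=\cos t$. These describe a segment and an ellipse. They are disjoint, since otherwise the nonzero polynomial $(\cos t-u)\lambda^2+(\sin t)\lambda-u$ would have three roots. Choose a smooth $q:S^3\rightarrow[0,1]$ that equals $0$ on the segment and $1$ on the ellipse. Let $Q$ be the chain control set containing the suspended horseshoe in $M_0\tm\{0\}$.

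Along a trajectory on $[0,t]$ put $I:=\int q(y)b_2(\omega)$ and $I':=\int\dot\omega$. Then $I,I'\geq0$ and $I+I'\geq t$. So within a bounded time each trajectory crosses $\omega=1$ or moves along $X$ for a definite time. Hence the region $\{w\in\hat B,\ y\in B'\}$ is trapping, uniformly in the control, and so is its part over the caps. Consequently, the trajectories in $Q$ satisfy $y\in B'$ and $w\in B$, and they cross $\omega=1$ only in the two strips.

The variational equation over $\QC$ is triangular in the variables $y,\omega,w^{\pm}$. The logarithmic growth of its diagonal blocks on $[0,t]$ is at most $-Lt$ for $y$, at most $(L-2)I$ in modulus for $\omega$, and $\pm(LI+I'\log4)+O(1)$ for $w^{\pm}$. So the groups $(y,w^-)$, $\omega$ and $w^+$ are uniformly exponentially separated, the first is contracted and the last is expanded. Off-diagonal terms between exponentially separated blocks can be removed by a continuous linear change of coordinates. This gives (H1) and (H2).

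For a constant control, $q(y)=0$ and $\dot\omega=1$ on the fiber, so there are no equilibria. In particular $Q(0)$ is the suspended horseshoe, and all fibers are nonempty by Theorem \ref{thm_main}.

For $u=\cos t$ we have $q(y)=1$, and $(\omega,w)$ solves an autonomous equation. Its only complete solution over $B$ with $\omega=\frac12$ is the equilibrium $(\frac12,0)$. Along any other, $\omega$ tends to $\frac12$ in both time directions and crosses $\omega=1$ exactly once. Staying over $B$ requires $w^-=0$ before the crossing and $w^+=0$ after it. This leaves one orbit in each strip, and both are homoclinic to the equilibrium. Since $Q(\cos)$ is nonempty and $\QC$ is closed and invariant, $Q(\cos)$ contains the equilibrium. By (C1) it contains both homoclinic orbits.
\end{proof}

\section{Applications to controllability and invariance entropy}\label{sec_app}

Recall that a control set is a maximal set that is controlled invariant in forward time and approximately controllable. Colonius and Du \cite{CDu} showed that hyperbolic chain control sets are closures of control sets, assuming nonempty interior and local accessibility. In our setting neither assumption is needed.

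\begin{corollary}
Under (H1)--(H3), the control flow is topologically transitive on $\QC$, and $Q$ is the closure of a control set.
\end{corollary}

\begin{proof}
Let $O_1,O_2\subset\UC\tm\Lambda$ be nonempty open sets. Choose $(v_i,x_i)\in O_i$ such that $v_i=u_0$ outside a compact interval and $x_1$ has a dense forward orbit in $\Lambda$. For large $S$, the control $v^S := v_1+\theta_{-S}v_2-u_0$ belongs to $\UC$. As $S\rightarrow\infty$, we have $v^S\rightarrow v_1$ and $\theta_Sv^S\rightarrow v_2$. The function $S\mapsto\tau(S,v^S,x_1)$ is continuous. It tends to infinity, because $\theta_tv^S$ is close to $u_0$ for all $t\in[0,S]$ outside two intervals of bounded length. So it takes all large values, and there are arbitrarily large $S$ with $(v^S,x_1)\in O_1$ and $\Psi_S(v^S,x_1)\in O_2$. Hence $\Psi$ is transitive, and so is its factor $\Phi|_{\QC}$.

Now take $(u,x)\in\QC$ whose $\omega$-limit set is $\QC$. The set $\varphi([0,\infty),x,u)$ is dense in $Q$, controlled invariant and approximately controllable. So it lies in a control set $D$. Every point of $D$ is joined to $x$ in both directions by controlled chains with arbitrarily small jumps and arbitrarily long times. Thus $D\subset Q$, and $Q$ is the closure of $D$.
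\end{proof}

For compact $K\subset Q$, the invariance entropy $h_{\mathrm{inv}}(K,Q)$ is the upper exponential growth rate, as $t\rightarrow\infty$, of the least number of controls needed to keep every state of $K$ inside $Q$ during $[0,t]$. Kawan and Da Silva \cite[Thm.~2.1]{KDa} bound it from below for $C^2$ systems with infinite $U$ and compact, all-time controlled invariant $Q$. They assume an invariant splitting into a uniformly expanded bundle and a bundle with at most subexponential growth. They also assume that $Q$ is isolated in the state space and that $u\mapsto Q(u)$ is lower semicontinuous. Theorem \ref{thm_main} provides these last two hypotheses, since $Q(u)=h(u,\Lambda)$ with $h$ continuous. We obtain the following result.

\begin{corollary}
Under (H1)--(H3), all fibers $Q(u)$ are nonempty and depend continuously on $u$ in the Hausdorff metric. Assume in addition that the $f_i$ are $C^2$, that $U$ is not a point, and that $\limsup_{t\rightarrow\infty}\frac1t\log\max_{z\in\QC}\|D_t(z)|_{E^0_z}\|\leq0$. Then, for every compact $K\subset Q$ of positive volume in $M$,
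\begin{equation*}
  h_{\mathrm{inv}}(K,Q)\geq\inf_{m}\Bigl(\int_{\QC}\log\bigl|\det D_1(z)|_{E^+_z}\bigr|\,\rmd m(z)-h_m(\varphi)\Bigr),
\end{equation*}
where $m$ ranges over the $\Phi_1$-invariant probability measures on $\QC$ and $h_m(\varphi)$ is the fiber entropy of $m$ over $\UC$.
\end{corollary}

\end{document}
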